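\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\X}{\mathbf{X}}
\newcommand{\mc}{\mathcal}
\newcommand{\bd}{\boldsymbol}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\independent}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Double Robustness and Cell-wise Efficiency for
Win Measure Estimation with Missing Ordinal Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win measures summarize a treatment effect on several endpoints ranked by clinical
priority. For ordinal endpoints with missing values, Liu et al.\ (2026) introduced
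inverse probability weighted (IPW) and augmented IPW (AIPW) estimators built from
joint cell probabilities. Their main result is that these estimators are consistent
and asymptotically linear, that AIPW is doubly robust, and that AIPW is efficient
for each cell in a reduced observed-data model. We give a short, self-contained
proof of the whole result. The central observation is that the AIPW summand formed
with the weight of one distribution and the outcome regression of another is
unbiased under both. The change in the target between any two distributions is
therefore the change in the mean of one bounded function, with no remainder. The
efficiency bound follows without factorizing the likelihood, differentiating a
nuisance function along a submodel, or computing a tangent space. A single expansion
gives the influence functions of all the estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}

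Many randomized trials assess treatment on endpoints of unequal importance. Win
measures respect this ordering by comparing a treated and a control participant on
the first endpoint at which they differ \citep{buyse2010,pocock2012}. They include
the win ratio (WR), win odds (WO), net benefit (NB), and desirability of outcome
ranking (DOOR). If a comparison with a missing value is scored as a tie, bias can
arise even when values are missing completely at random \citep{li2024}.

\citet{liu2026} addressed this problem for ordinal endpoints. They wrote each win
measure as a function of joint cell probabilities and estimated the cells by
Horvitz--Thompson (HT) weighting, H\'ajek weighting, or AIPW. Their theory is spread
over their Sections 2.4--2.6 and Appendices A.3--A.5, and we collect it as
Theorem~\ref{thm:main}. It belongs to the theory of augmented weighting of
\citet{rrz1994}; see also \citet{hahn1998} for the efficiency bound and
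\citet{mao2018} for pairwise-comparison estimands.

The most demanding part of the theorem is efficiency, for which several arguments are
available. \citet{liu2026} factorize the likelihood, split the score into
components, differentiate the outcome regression along a submodel, and place the
resulting terms in components of the tangent space. \citet{kennedy2022} reviews a
shorter route through a von Mises expansion. Its remainder is a product of the
changes in two nuisance functions, and one must still show that this product has
derivative zero along each submodel. Membership in the tangent space needs a further
argument when, as here, the design restricts the model. \citet{chen2026}, adapting
\citet{luedtke2024}, obtain the pathwise derivative by a chain rule on a dense class
of submodels and extend it by a Hellinger--Lipschitz bound.

Our contribution is a simpler proof, in two respects. First, we replace the
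differentiation and the remainder analysis by the exact identity
\eqref{eq:secant}. Only one nuisance function moves in this identity, and only its
continuity is needed. One explicit submodel then shows that the gradient is itself a
score. The argument is complete for every submodel that is differentiable in
quadratic mean. Second, we derive consistency, influence functions, and variance
consistency once for all three estimators.

The ingredients have precedents. The use of double robustness to obtain orthogonality
and influence functions goes back to \citet{rr2001} and \citet{robins2008}.
\citet{ying2024} evaluates a doubly robust function under two distributions that
share the target value and one nuisance function. Identity \eqref{eq:secant} does the
same for two arbitrary distributions, and it is close in spirit to the exact identity
of \citet{vdl1995}. Linear tilts are a standard source of submodels
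\citep{vdv1998,kennedy2022}. The view of HT and H\'ajek weighting as members of the
augmented family appears in \citet{td2007}, and our linearization is the usual one
for two-step estimators \citep{nm1994}. No result of these papers is used in the
proof.

Section~\ref{sec:method} states the theorem and the key identity.
Section~\ref{sec:example} checks the influence function in a closed-form case, and
Section~\ref{sec:concludes} concludes. All proofs are in Appendix~\ref{app:proof}.

\section{Methodology}\label{sec:method}

\subsection{Problem set-up and assumptions}

Each of $n$ participants has baseline covariates $\X$ (including a constant), a
treatment $A\in\{0,1\}$, and ordinal endpoints $Y_1,\dots,Y_K$ listed in decreasing
priority. Each endpoint has finitely many levels, and larger is better. By
randomization, $A\independent\X$ and $e_a=\Pr(A=a)\in(0,1)$. Let
$\widetilde R_{1:k}$ indicate that none of $Y_1,\dots,Y_k$ is missing.

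\begin{assumption}[Missingness and positivity]\label{asp}
For all $a$ and $k$, $\widetilde R_{1:k}\independent(Y_1,\dots,Y_k)\mid(A=a,\X)$,
and $\Pr(\widetilde R_{1:k}=1\mid A=a,\X)$ is bounded away from zero.
\end{assumption}

A \emph{cell} is specified by a group $a$, a level $k$, and a value
$c=(c_1,\dots,c_k)$. Suppressing these indices, write
\[
R=\widetilde R_{1:k},\qquad D=I(A=a)R,\qquad Z=I\{(Y_1,\dots,Y_k)=c\},
\]
\[
\pi(\X)=\Pr(R=1\mid A=a,\X),\qquad \mu(\X)=\Ex(Z\mid A=a,\X),\qquad
w=\frac{D}{e_a\pi(\X)}.
\]
We fix versions for which $0\le\mu\le1$ and $w$ is bounded everywhere. The joint
cell probability is
\[
\lambda=\Pr(Z=1\mid A=a)=\Ex\{\mu(\X)\}.
\]
We write $P$ for the true distribution, $Qg$ for the mean of $g$ under a
distribution $Q$, and $\Pn g$ for the sample mean.

\subsection{Target win measures}

Let $\bd\lambda_a$ stack the cell probabilities of group $a$ over all levels. Put
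$W_{cc'}=1$ if $c$ and $c'$ have the same length $k$, agree in their first $k-1$
entries, and satisfy $c_k>c_k'$. Put $W_{cc'}=0$ otherwise. The win, loss, and tie
probabilities are
\begin{equation}\label{eq:win}
p_W=\bd\lambda_1^\top W\bd\lambda_0,\qquad
p_L=\bd\lambda_1^\top W^\top\bd\lambda_0,\qquad p_T=1-p_W-p_L,
\end{equation}
and the win measures are
\[
\theta_{\rm WR}=\frac{p_W}{p_L},\qquad
\theta_{\rm WO}=\frac{p_W+p_T/2}{p_L+p_T/2},\qquad
\theta_{\rm NB}=p_W-p_L,\qquad \theta_{\rm DOOR}=p_W+p_T/2 .
\]
If $p_W,p_L>0$, each of these, as well as $\log\theta_{\rm WR}$ and
$\log\theta_{\rm WO}$, has the form $\theta=g(\bd\lambda)$ with $g$ smooth near the
true value of $\bd\lambda=(\bd\lambda_0^\top,\bd\lambda_1^\top)^\top$. Below, $g$ is
any function that is continuously differentiable there, and
$\widehat\theta=g(\widehat{\bd\lambda})$.

\subsection{The IPW and AIPW estimators}

Let $\widehat\pi$ and $\widehat\mu$ be fitted working models, such as logistic and
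multinomial logistic regressions. Let $\widehat e_a$ be the sample proportion or the
known value. Put $\widehat\rho=\widehat e_a\widehat\pi$ and
$\widehat w=D/\widehat\rho$. The estimators of \citet{liu2026} are
\[
\widehat\lambda^{\rm HT}=\Pn(\widehat wZ),\qquad
\widehat\lambda^{\text{H\'ajek}}=\frac{\Pn(\widehat wZ)}{\Pn\widehat w},\qquad
\widehat\lambda^{\rm AIPW}=\Pn\{\widehat\mu+\widehat w(Z-\widehat\mu)\}.
\]
In terms of the summand
\[
m(v,u)=u+v(Z-u),
\]
all three satisfy
\begin{equation}\label{eq:common}
\widehat\lambda-\lambda=\frac{\Pn m(\widehat w,\widehat u)-\lambda}{d_n},
\qquad
(\widehat u,d_n)=
\begin{cases}
(0,\,1)&\text{for HT},\\
(\lambda,\,\Pn\widehat w)&\text{for H\'ajek},\\
(\widehat\mu,\,1)&\text{for AIPW}.
\end{cases}
\end{equation}
A bar denotes a probability limit, as in $\bar\pi,\bar\rho,\bar w,\bar u$. The
missingness model at $(a,k)$ is \emph{correct} if $\bar\pi=\pi$. The outcome model
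at $(a,k)$ is \emph{correct} if $\bar\mu=\mu$ for each of its cells.

\subsection{Variance estimation}

Let $\eta$ stack the parameters of all the working models, and let $\xi$ be the
influence function of $\widehat\eta$. A dot denotes the gradient in $\eta$ at the
limit $\bar\eta$, so that $\dot u=0$ for HT and H\'ajek. Define
\begin{equation}\label{eq:if}
\psi=m(\bar w,\bar u)-\lambda+G^\top\xi,\qquad
G=\Ex\Big\{(1-\bar w)\dot u-\bar w(Z-\bar u)\frac{\dot\rho}{\bar\rho}\Big\}.
\end{equation}
Stack these functions over the cells as $\bd\psi$, and put
$\psi_\theta=\nabla g(\bd\lambda)^\top\bd\psi$. The variance estimator is
$n^{-1}\Pn\widehat\psi_\theta^2$, where $\widehat\psi_\theta$ has estimates in place
of all unknowns and sample means in place of expectations.

\subsection{Double robustness and efficiency}

The \emph{reduced model} $\mc M$ for a cell consists of all distributions $Q$ of
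$(\X,A,R,RZ)$ with $Q(A=a\mid\X)=e_a$ and $Q(R=1\mid A,\X)$ bounded away from zero.
The condition $R\independent Z\mid(A,\X)$ adds no restriction on $Q$, because the
missing values can be given the conditional distribution of the observed ones. The
target is
\[
\lambda(Q)=Q\mu_Q,\qquad \mu_Q(\X)=Q(Z=1\mid D=1,\X)\in[0,1].
\]
We use the usual definitions \citep[Section 25.3]{vdv1998}. A \emph{regular
submodel} with \emph{score} $s$ is a path $P_t\in\mc M$ through $P_0=P$ whose
densities satisfy $(\sqrt{f_t}-\sqrt{f_0})/t\to s\sqrt{f_0}/2$ in $L^2$. A
\emph{gradient} is a mean-zero $\phi\in L^2(P)$ such that
$d\lambda(P_t)/dt|_{t=0}=P(\phi s)$ for every regular submodel. The \emph{efficient
influence function} is the gradient that lies in the closed linear span of the
scores, and its variance is the \emph{efficiency bound}.

\begin{theorem}[\citealp{liu2026}]\label{thm:main}
Let Assumption~\ref{asp} and conditions (C1)--(C2) of Appendix~\ref{app:reg} hold.
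For HT and H\'ajek, suppose that every missingness model is correct. For AIPW,
suppose that at each $(a,k)$ at least one of the two working models is correct.
\begin{enumerate}[label=(\roman*)]
\item The cell estimators and $\widehat\theta$ are consistent.
\item Under (C3),
$\widehat{\bd\lambda}-\bd\lambda=\Pn\bd\psi+o_p(n^{-1/2})$ and
$\widehat\theta-\theta=\Pn\psi_\theta+o_p(n^{-1/2})$, so that
$\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N(0,\Ex\psi_\theta^2)$. If (C4) also
holds, then $\Pn\widehat\psi_\theta^2\pto\Ex\psi_\theta^2$, and Wald intervals have
asymptotically nominal coverage whenever $\Ex\psi_\theta^2>0$.
\item For each cell, $\phi=m(w,\mu)-\lambda$ is the efficient influence function in
$\mc M$. Under (C3), if both working models at $(a,k)$ are correct, the AIPW
estimator has influence function $\phi$ and attains the efficiency bound
$\Ex\phi^2$.
\end{enumerate}
\end{theorem}

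The idea behind part (iii) is to combine the weight $w$ of $P$ with the regression
$\mu_Q$ of another distribution $Q\in\mc M$. Under $P$, the function $m(w,\mu_Q)$ has
the right weight, so its mean is $\lambda(P)$. Under $Q$, it has the right
regression, so its mean is $\lambda(Q)$. Subtracting,
\begin{equation}\label{eq:secant}
\lambda(Q)-\lambda(P)=(Q-P)\,m(w,\mu_Q).
\end{equation}
Thus $m(w,\mu_Q)$ is the slope of the secant from $P$ to $Q$. It is uniformly bounded
and tends to $m(w,\mu)$ as $Q\to P$, which identifies the derivative.

\section{Illustration}\label{sec:example}

Take $\widehat e_a$ to be the sample proportion, a logistic missingness model with
coefficient $\beta$, and an outcome model with coefficient $\gamma$. The $e_a$ and
$\beta$ blocks of $\dot\rho/\bar\rho$ are $1/e_a$ and $(1-\bar\pi)\X$, so
\eqref{eq:if} becomes
\begin{align}
\psi={}&\bar w(Z-\bar u)+\bar u-\lambda
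-\Ex\{\bar w(Z-\bar u)\}\Big\{\frac{I(A=a)}{e_a}-1\Big\}\nonumber\\
&-\Ex\{\bar w(Z-\bar u)(1-\bar\pi)\X\}^\top\xi_\beta
+\Ex\{(1-\bar w)\,\partial u/\partial\gamma\}^\top\xi_\gamma.\label{eq:explicit}
\end{align}
With $\bar u=\lambda$, this is the H\'ajek formula of \citet{liu2026}. Their printed
HT and AIPW formulas subtract the expected derivatives in $\beta$ and $\gamma$,
whereas \eqref{eq:if} adds them.

A trial without covariates and with $\pi<1$ gives a check on the sign. The HT
estimator is then the observed proportion $\Pn(DZ)/\Pn D$, whose influence function
is $w(Z-\lambda)$. Here $(1-\pi)\xi_\beta=w-I(A=a)/e_a$, and \eqref{eq:explicit} with
$\bar u=0$ gives
\[
\psi=wZ-\lambda-\lambda\Big\{\frac{I(A=a)}{e_a}-1\Big\}
-\lambda\Big\{w-\frac{I(A=a)}{e_a}\Big\}=w(Z-\lambda),
\]
as it should. The opposite sign would leave the extra term
$2\lambda\{w-I(A=a)/e_a\}$.

\section{Concluding Remarks}\label{sec:concludes}

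The proof rests on two facts: the observed residual has conditional mean zero, and
the true weight has conditional mean one. Used under one distribution, they give
double robustness. Used under two, they give the efficiency bound. They also yield
the two propositions of \citet{liu2026} on estimated treatment propensity scores,
which we recover in Appendix~\ref{app:ps}.

As in \citet{liu2026}, efficiency refers to one cell in its reduced model. Efficiency
of the win measures when all partially observed endpoints are retained is a different
problem, which we do not address.

\appendix
\numberwithin{equation}{section}

\section{Technical Proofs}\label{app:proof}

We list the regularity conditions, prove two elementary lemmas, and then prove the
three parts of Theorem~\ref{thm:main} in order.

\subsection{Regularity conditions}\label{app:reg}

\begin{enumerate}[label=(C\arabic*)]
\item The observations $\mc O_1,\dots,\mc O_n$ are independent and identically
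distributed, and $p_W,p_L>0$.

\item The fits $\widehat e_a,\widehat\pi,\widehat\mu$ lie in $[0,1]$ and converge in
probability, uniformly in $\X$, to $e_a,\bar\pi,\bar\mu$. For some $\epsilon>0$,
$\inf\widehat\rho\ge\epsilon$ with probability tending to one.

\item The fits come from $[0,1]$-valued models with separate finite-dimensional
parameters, and $\widehat\eta-\bar\eta=\Pn\xi+o_p(n^{-1/2})$ with $\Ex\xi=0$ and
$\Ex\|\xi\|^2<\infty$. On a ball around $\bar\eta$, the models are continuously
differentiable in $\eta$ and their gradients have an integrable envelope.

\item We have $\xi=J^{-1}U(\mc O;\bar\eta)$, where $U$ stacks the estimating
functions of the models and $J=-\Ex(\partial U/\partial\eta^\top)$ is nonsingular at
$\bar\eta$. On the same ball, $U$ is continuously differentiable, and $\|U\|^2$ and
$\|\partial U/\partial\eta^\top\|$ have integrable envelopes.
\end{enumerate}

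\begin{remark}
These are conditions (R1)--(R5) of \citet{liu2026}, with the customary envelopes
written out. For logistic and multinomial logistic models, the gradients and scores
are bounded by a multiple of $\|\X\|$ and the score derivatives by a multiple of
$\|\X\|^2$, so the envelopes exist whenever $\Ex\|\X\|^2<\infty$.

The smoothness condition (R4) has to be read in some such way, because smoothness at
each covariate value does not allow expectations to be expanded. For example, let $X$
be uniform on $(0,1)$ and $u_\gamma(x)=1/2+\gamma+x\,b(\gamma/x^4)$, where
$0\le b\le1/4$ is smooth, nonzero, and supported in $[1,2]$. This model is smooth in
$\gamma$ for each $x$ and converges uniformly as $\gamma\to0$. Yet
$\Ex(u_\gamma-u_0)=\gamma+\kappa\sqrt\gamma$ for small $\gamma>0$, with
$\kappa=\int_0^\infty y\,b(y^{-4})\,dy>0$. The envelopes play no role in consistency
or in the derivation of the efficiency bound.
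\end{remark}

\subsection{Two preliminary lemmas}

The first lemma is the familiar double robustness calculation.

\begin{lemma}\label{lem:dr}
Let $Q\in\mc M$ have regression $\mu_Q$ and weight $w_Q=D/Q(D=1\mid\X)$. Then
\begin{equation}\label{eq:two}
\Ex_Q\{D(Z-\mu_Q)\mid\X,A,R\}=0,\qquad \Ex_Q(w_Q\mid\X)=1.
\end{equation}
Let $u=u(\X)$ and $v=D\,b(\X)$ with $u$ and $b$ bounded. If $v=w_Q$ or $u=\mu_Q$,
then $Q\,m(v,u)=\lambda(Q)$.
\end{lemma}

\begin{proof}
The identities \eqref{eq:two} restate the definitions of $\mu_Q$ and $w_Q$. Write
\[
m(v,u)=\mu_Q+v(Z-\mu_Q)+(1-v)(u-\mu_Q).
\]
The second term has mean zero by the first identity. The third vanishes if $u=\mu_Q$,
and it has mean zero by the second identity if $v=w_Q$.
\end{proof}

By Assumption~\ref{asp} and randomization, $P\in\mc M$, $\mu_P=\mu$, $w_P=w$, and
$\lambda(P)=\lambda$.

\begin{lemma}\label{lem:cont}
Let $h(\mc O;\eta)$ be continuous in $\eta$ on a ball around $\bar\eta$, on which
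$\|h\|^r$ has an integrable envelope, where $r\in\{1,2\}$. If
$\widehat\eta\pto\bar\eta$, then
\[
\Pn\sup_{\|\eta-\bar\eta\|\le\|\widehat\eta-\bar\eta\|}
\|h(\mc O;\eta)-h(\mc O;\bar\eta)\|^r\pto0 .
\]
\end{lemma}

\begin{proof}
Let $H_\delta$ be the same supremum taken over $\|\eta-\bar\eta\|\le\delta$. By
Markov's inequality, the displayed mean exceeds $\tau>0$ with probability at most
$\Pr(\|\widehat\eta-\bar\eta\|>\delta)+\Ex H_\delta/\tau$. Let $n\to\infty$ and then
$\delta\to0$, noting that $\Ex H_\delta\to0$ by dominated convergence.
\end{proof}

\subsection{Theory of the IPW and AIPW estimators}

Write $\widehat m=m(\widehat w,\widehat u)$ and $\bar m=m(\bar w,\bar u)$.

\subsubsection{Consistency and double robustness}

By hypothesis, $\bar w=w$ or $\bar u=\mu$, so $\Ex\bar m=\lambda$ by
Lemma~\ref{lem:dr}. By (C2), $\widehat w$ and $\widehat m$ converge uniformly in
probability to the bounded functions $\bar w$ and $\bar m$. The law of large numbers
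gives $\Pn\widehat m\pto\lambda$ and, in the H\'ajek case, $d_n\pto\Ex w=1$.
Part (i) follows from \eqref{eq:common} and the continuity of $g$. \qed

\subsubsection{Influence function and variance estimation}

Since $\widehat w-\bar w=-\widehat w(\widehat\rho-\bar\rho)/\bar\rho$,
\[
\widehat m-\bar m=(1-\widehat w)(\widehat u-\bar u)
-\widehat w(Z-\bar u)\frac{\widehat\rho-\bar\rho}{\bar\rho}.
\]
Let $\dot u_n$ and $\dot\rho_n$ be the gradients of $u$ and $\rho$ averaged over the
segment from $\bar\eta$ to $\widehat\eta$. With probability tending to one,
\[
\Pn\widehat m=\Pn\bar m+G_n^\top(\widehat\eta-\bar\eta),\qquad
G_n=\Pn\Big\{(1-\widehat w)\dot u_n
-\widehat w(Z-\bar u)\frac{\dot\rho_n}{\bar\rho}\Big\}.
\]
Lemma~\ref{lem:cont} gives
$\Pn\|\dot u_n-\dot u\|+\Pn\|\dot\rho_n-\dot\rho\|\pto0$, and the factors multiplying
the gradients converge uniformly to bounded limits. The law of large numbers
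therefore gives $G_n\pto G$. By (C3), \eqref{eq:common}, and $d_n\pto1$,
\[
\widehat\lambda-\lambda=\Pn\psi+o_p(n^{-1/2}).
\]
There are finitely many cells, so the central limit theorem and the delta method give
the expansion and the limit distribution of $\widehat\theta$.

The argument just used for $G_n$ also shows that the plug-in estimator $\widehat G$
converges to $G$. Under (C4), Lemma~\ref{lem:cont} with
$h=\partial U/\partial\eta^\top$ and $r=1$ gives $\widehat J\pto J$. With $h=U$ and
$r=2$, it then gives $\Pn\|\widehat\xi-\xi\|^2\pto0$. The remaining ingredients of
$\widehat\psi_\theta$ converge uniformly, so
$\Pn(\widehat\psi_\theta-\psi_\theta)^2\pto0$. Since
$\Pn\psi_\theta^2\pto\Ex\psi_\theta^2$, the triangle inequality in $L^2(\Pn)$ gives
$\Pn\widehat\psi_\theta^2\pto\Ex\psi_\theta^2$. Slutsky's theorem completes
part (ii). \qed

\subsubsection{Semiparametric efficiency for joint cell probabilities}

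\emph{The function $\phi$ is a gradient.} For $Q\in\mc M$, applying
Lemma~\ref{lem:dr} to $m(w,\mu_Q)$ under $Q$ and under $P$ proves
\eqref{eq:secant}. Let $\sigma$ be the sign of $\mu_Q-\mu$. By \eqref{eq:two}, the
function $\sigma w(\mu_Q-Z)$ has mean zero under $Q$ and mean $P|\mu_Q-\mu|$ under
$P$. Hence
\begin{equation}\label{eq:cont}
P|\mu_Q-\mu|\le(\sup w)\int|dQ-dP| .
\end{equation}
Now take a regular submodel with score $s$. By the Cauchy--Schwarz inequality,
\[
\frac{f_t-f_0}{t}=\frac{\sqrt{f_t}-\sqrt{f_0}}{t}\,\big(\sqrt{f_t}+\sqrt{f_0}\big)
\longrightarrow sf_0\quad\text{in }L^1 .
\]
In particular $Ps=0$, and $\mu_{P_t}\to\mu$ in $P$-probability by \eqref{eq:cont}.
The functions $m(w,\mu_{P_t})$ are uniformly bounded, so \eqref{eq:secant} and
dominated convergence give
\[
\frac{\lambda(P_t)-\lambda(P)}{t}=P\{m(w,\mu_{P_t})s\}+o(1)
\longrightarrow P\{m(w,\mu)s\}=P(\phi s).
\]

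\emph{The function $\phi$ is a score.} It is bounded and has mean zero, so
$dP_t=(1+t\phi)\,dP$ is a distribution for small $|t|$. This path has score $\phi$,
because $\sqrt{1+t\phi}=1+t\phi/2+O(t^2)$ uniformly. By \eqref{eq:two}, the density
of $(\X,A,R)$ under $P_t$ relative to $P$ is
\[
\Ex(1+t\phi\mid\X,A,R)=1+t\{\mu(\X)-\lambda\},
\]
a function of $\X$ alone. The distribution of $(A,R)$ given $\X$ is therefore
unchanged, and $P_t\in\mc M$. Being both a gradient and a score, $\phi$ is the
efficient influence function.

Finally, if $\bar w=w$ and $\bar u=\mu$, the two terms of $G$ in \eqref{eq:if} vanish
by the two identities in \eqref{eq:two}. Thus $\psi=\phi$, which completes
part (iii). \qed

\subsection{Estimated treatment propensity scores under randomization}\label{app:ps}

Suppose that $\widehat e_a$ is replaced by $e_a(\X;\widehat\alpha)$, fitted by
maximum likelihood from a logistic model with an intercept. Let $S$ be its score at
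the true parameter and $J_\alpha=\Ex(SS^\top)$, so that $\xi_\alpha=J_\alpha^{-1}S$.
The preceding proofs never use that $\widehat e_a$ is constant, so they still apply.
The next result contains Propositions A.1 and A.2 of \citet{liu2026}. The underlying
projection phenomenon is classical \citep{rrz1994,lok2021}.

\begin{proposition}
Let the hypotheses of Theorem~\ref{thm:main}, including (C3), hold with this
treatment model, and let the working models be fitted by maximum likelihood. For any
of the three estimators, let $\psi^0$ be the influence function when $e_a$ is known,
and put $C=\Ex(S\psi^0)$. Then
\[
\psi=\psi^0-C^\top J_\alpha^{-1}S,\qquad
\Ex\psi^2=\Ex(\psi^0)^2-C^\top J_\alpha^{-1}C .
\]
For AIPW with a correct outcome model, $C=0$.
\end{proposition}

\begin{proof}
On $\{A=a\}$, the $\alpha$ block of $\dot\rho/\bar\rho$ equals $S$. The $\alpha$
block of $G$ is therefore $-\Ex\{\bar w(Z-\bar u)S\}$. To identify it with $-C$,
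write
\[
\psi^0=\bar w(Z-\bar u)+(\bar u-\lambda)+G_\beta^\top\xi_\beta
+G_\gamma^\top\xi_\gamma,
\]
where $\beta$ and $\gamma$ index the missingness and outcome models, and the last
term is absent for HT and H\'ajek. The second term is orthogonal to $S$ because
$\Ex(S\mid\X)=0$. So is each of the last two terms. If its model is correct, its
likelihood score has mean zero given $(A,\X)$. If its model is incorrect, the other
model is correct, and its coefficient vanishes by \eqref{eq:two}. Hence
$C=\Ex\{\bar w(Z-\bar u)S\}$, which gives the formula for $\psi$. Expanding the
square gives the variance. When $\bar u=\mu$, \eqref{eq:two} gives $C=0$.
\end{proof}

\end{document}
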